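# Bounding the Loss From Discarded Directions in Inverse Regression With Log-Concave Slices

Claude

*Autonomous unpublished manuscript*

Inverse regression discards the directions in which the first two conditional moments of the predictor show little change. In general this gives no assurance that those directions are unimportant. We show that it does when the predictor is normal and each slice has a log-concave conditional probability, as the lower slices of a convex regression with log-concave error do. For every projection, the mean absolute error in the slice probabilities is at most 37 times the cube root of the discarded trace of a moment matrix. The bound does not depend on the number of predictors, the number of relevant directions, or the regression function, and its exponent cannot be improved. For symmetric convex sets it answers a question of De, Nadimpalli, and Servedio. When the predictor's mean and covariance matrix are known, it yields a finite-sample upper confidence bound for the loss from a fitted reduction. For elliptically symmetric predictors with at least one irrelevant direction, we prove that conditioning on the radius makes the covariance matrix of a log-concave slice reveal all of that slice's directions.

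KEY WORDS: Brascamp–Lieb inequality; Convex influence; Elliptically symmetric distribution; Exhaustiveness; Upper confidence bound.

## 1. INTRODUCTION

Consider a response $y$ related to a $p$-dimensional predictor $\mathbf x$ by

$$y=f(\beta_1'\mathbf x,\ldots,\beta_k'\mathbf x,\varepsilon),\tag{1}$$

where $f$ is unknown, $\varepsilon$ is independent of $\mathbf x$, and $k$ is as small as possible. Write $\mathbf z$ for the standardized predictor. The span of the correspondingly standardized $\beta$'s is the effective dimension-reduction (EDR) space. Li (1991) estimated it from the means of $\mathbf z$ within slices of $y$, and Cook and Weisberg (1991) used the covariance matrices.

Schott (1994) combined the two moments in a sequence of tests for $k$, for elliptically symmetric $\mathbf x$. Such a procedure stops when the moments show nothing further. Stopping is justified only if a direction that hardly affects the moments hardly affects the response. Schott remarked that under normality the two moments must reveal every direction, but some further condition is needed. If $\vartheta$ is the polar angle of $(z_1,z_2)$ and $y=\cos3\vartheta+\varepsilon$, then $k=2$, while every slice has mean $\mathbf 0$ and covariance matrix $\mathbf I$.

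Later exhaustiveness results assume that the predictor is normal given the response (Cook and Lee 1999), or that every relevant direction shows in certain moments (Li, Zha, and Chiaromonte 2005; Li and Wang 2007). Damian, Lee, and Bruna (2025) determined the order of the moments needed for any fixed regression on a normal predictor, with constants that depend on that regression. Zahm, Cui, Law, Spantini, and Marzouk (2022) bounded the loss from a reduction, but their bound requires the gradient of the likelihood.

The closest work concerns convexity. Conditioning a normal vector on a convex set cannot increase its covariance matrix (Brascamp and Lieb 1976). Vempala (2010) used the resulting decrease to find the directions on which the set depends, with bounds that deteriorate as the number of directions grows. De, Nadimpalli, and Servedio (2022) studied the decrease for symmetric sets under the name *convex influence*. They conjectured that a direction of small influence can be dropped at a small cost that does not depend on the dimension. Related stability theorems are known in Wasserstein distance (De Philippis and Figalli 2017; Courtade and Fathi 2020). That distance does not by itself control errors in probabilities.

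Our main result bounds the cost of dropping any number of directions at once. It applies to all log-concave slices of a normal predictor, with an absolute constant and the best exponent. We know of no earlier dimension-free bound of this kind. It supplies what a test of dimensionality cannot: a statement that the retained directions are enough. We also show that Schott's correction for elliptical symmetry, made at a fixed radius, identifies the directions of a log-concave slice exactly.

## 2. A DIMENSIONALITY MATRIX AND THE LOSS FROM A PROJECTION

Let $A_1,\ldots,A_h$ be fixed events of positive probability determined by $y$. We call them slices, although they may overlap. Put

$$\psi_i(\mathbf z)=\Pr(A_i\mid\mathbf z),\quad q_i=\Pr(A_i),\quad \boldsymbol\mu_i=E(\mathbf z\mid A_i),\quad \boldsymbol\Omega_i=\operatorname{cov}(\mathbf z\mid A_i).$$

A slice is *log-concave* if $\log\psi_i$ is concave, the value $-\infty$ being allowed.

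Marginals of log-concave functions are log-concave (Prékopa 1973). Hence every slice $\{y\le r\}$ is log-concave if $f$ in (1) has convex sublevel sets and $\varepsilon$ is absent or has a log-concave density. This includes increasing transformations of a convex regression with additive normal error. The classes of a multinomial logit or probit model are also log-concave slices. No smoothness is required.

Our dimensionality matrix is

$$\mathbf W=\frac1h\sum_{i=1}^h q_i(\mathbf I-\boldsymbol\Omega_i+\boldsymbol\mu_i\boldsymbol\mu_i').\tag{2}$$

For normal $\mathbf z$ and log-concave slices, $\boldsymbol\Omega_i\le\mathbf I$, so $\mathbf W$ is nonnegative definite. Its column space lies in the EDR space. Like Schott's combined matrix, it adds a first-moment term to a second-moment term. Here, however, $\mathbf I-\boldsymbol\Omega_i$ is not squared. Section 4 shows that this matters.

For an orthogonal projection $\mathbf P$, write $\mathbf Q=\mathbf I-\mathbf P$. We measure the loss from replacing $\mathbf z$ by $\mathbf{Pz}$ by

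$$L(\mathbf P)=\frac1h\sum_{i=1}^hE\,\bigl|\Pr(A_i\mid\mathbf z)-\Pr(A_i\mid\mathbf{Pz})\bigr|.\tag{3}$$

The loss involves unknown functions of $p$ variables. We want to bound it by $\operatorname{tr}(\mathbf{QW})$, which involves only two moments.

## 3. BOUNDING THE LOSS AND THE DIMENSION

We begin with a normal predictor. Proofs are given in the Appendix.

**Theorem 1.** Let $\mathbf z\sim N_p(\mathbf 0,\mathbf I)$ and let the slices be log-concave. Then, for every orthogonal projection $\mathbf P$,

$$L(\mathbf P)\le37\,\{\operatorname{tr}(\mathbf{QW})\}^{1/3}.\tag{4}$$

No such inequality with an absolute constant holds for an exponent larger than $1/3$, even when $p=2$.

If $\mathbf P$ is the eigenprojection for the $m$ largest latent roots of $\mathbf W$, then $\operatorname{tr}(\mathbf{QW})$ is the sum of the other $p-m$ roots. In particular, the column space of $\mathbf W$ is the whole EDR space, unless the slicing itself has lost a direction.

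Inequality (4) also holds if each $\psi_i$ is a mixture of even log-concave functions with values in $[0,1]$. For even functions $\mathbf W$ is linear in $\psi_i$, and $L$ is convex in $\psi_i$, so Jensen's inequality applies. This covers even regression functions with convex sublevel sets and an arbitrary independent additive error.

Now let $\psi$ be the indicator of a convex set $K$, and put $\bar\psi=E(\psi\mid\mathbf{Pz})$. By Prékopa's theorem, $K_*=\{\bar\psi\ge1/2\}$ is convex. It disagrees with $K$ with probability $E\min(\bar\psi,1-\bar\psi)\le2E\{\bar\psi(1-\bar\psi)\}=L(\mathbf P)$. This gives the following.

**Corollary 1.** Let $\mathbf z\sim N_p(\mathbf 0,\mathbf I)$, let $K$ be convex and symmetric about the origin, and let $\mathbf P$ be an orthogonal projection. There is a symmetric convex set $K_*$, whose indicator depends only on $\mathbf{Pz}$, such that

$$\Pr(\mathbf z\in K\triangle K_*)\le37\bigl[E\{1_K(\mathbf z)(\operatorname{tr}\mathbf Q-\mathbf z'\mathbf{Qz})\}\bigr]^{1/3}.$$

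When $\mathbf Q$ has rank one, the quantity in brackets is the convex influence of the discarded direction, up to normalization. This case proves the conjecture described in Section 1.

For large slices with normal errors there is a stronger bound. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 2.** Let $\mathbf z$ and $\varepsilon$ be independent standard normal vectors. Take the single slice $A=\{(\mathbf z,\varepsilon)\in K\}$, where $K$ is convex and $\Pr(A)=\Phi(a)$ with $0<a<\infty$. Then, for every orthogonal projection $\mathbf P$,

$$L(\mathbf P)\le\pi\left\{\frac{\phi(a)}{2a}\operatorname{tr}(\mathbf{QW})\right\}^{1/2}.$$

Next we use Theorem 1 to choose a dimension. Suppose that the mean and covariance matrix of $\mathbf x$ are known, and that we have $n$ independent observations of $(y,\mathbf z)$. Form $\hat{\mathbf W}$ by putting sample proportions, means, and covariance matrices into (2). The divisors are the slice counts, and an empty slice contributes zero. Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ be the latent roots of $\hat{\mathbf W}$, and let $\hat{\mathbf P}_m$ be an eigenprojection for the first $m$.

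**Corollary 2.** There is an absolute constant $c$ with the following property. Assume the conditions of Theorem 1, and let $n\ge p$ and $0<\alpha<1$. Put $e=c\alpha^{-1}(p/n)^{1/2}$ and

$$\hat L_m=37\Bigl\{\sum_{j>m}\hat\lambda_j+(m+1)e\Bigr\}_+^{1/3}.$$

With probability at least $1-\alpha$, we have $L(\hat{\mathbf P}_m)\le\hat L_m$ for all $m$, and also $\hat L_k\le37\{2(k+1)e\}^{1/3}$.

Given a tolerance $\ell$, take the smallest $m$ with $\hat L_m\le\ell$, or $m=p$ if there is none. With probability at least $1-\alpha$, the chosen reduction loses at most $\ell$, whatever the value of $k$. On the same event it uses at most $k$ directions, provided that $n$ exceeds an absolute constant times $(k+1)^2p/(\alpha^2\ell^6)$. No gap between latent roots is assumed, so the directions may be arbitrarily weak.

Finally, let $\mathbf x$ be elliptically symmetric, so that $\mathbf z$ is spherical. Schott observed that the irrelevant directions then share a variance $\tau$ within a slice, and that the slice's covariance matrix should be compared with $\tau\mathbf I$. We make this comparison at a fixed radius, which requires no moment assumptions.

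Take one slice, with conditional probability $\psi$. Let $q(\rho)$ be the average of $\psi$ over the sphere of radius $\rho$. When $q(\rho)>0$, let $\boldsymbol\Omega(\rho)=\operatorname{cov}(\mathbf z\mid A,\|\mathbf z\|=\rho)$, and let $\tau(\rho)$ be its common latent root in the directions orthogonal to the EDR space. Define

$$\mathbf W^*=E\bigl[q(\rho)\rho^{-2}\{\tau(\rho)\mathbf I-\boldsymbol\Omega(\rho)\}\bigr],\qquad\rho=\|\mathbf z\|,$$

where the integrand is zero if $q(\rho)=0$.

**Theorem 3.** Let $\mathbf z$ be spherically symmetric with $\Pr(\mathbf z=\mathbf 0)=0$. Let $\psi$ be a log-concave function of $k<p$ linear combinations of $\mathbf z$.

(a) Whenever $q(\rho)>0$, $\tau(\rho)$ is the largest latent root of $\boldsymbol\Omega(\rho)$.

(b) Let $\rho_*\le\infty$ be the essential supremum of $\|\mathbf z\|$. The column space of $\mathbf W^*$ is the smallest subspace such that, almost everywhere on $\{\|\mathbf z\|<\rho_*\}$, $\psi$ is a function of the projection onto that subspace.

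By (a), $\mathbf W^*$ can be formed without knowing any irrelevant direction in advance. By (b), when $\mathbf z$ has a positive density, the rank of $\mathbf W^*$ is exactly the number of directions on which the slice depends.

## 4. EXAMPLES

*The exponent.* Let $p=2$ and $0<s<1$, and put $\mathbf u=((1-s^2)^{1/2},s)'$. Take the slice $\{|\mathbf u'\mathbf z|\le s\}$, and let $\mathbf P$ retain $z_1$. Then $.48s\le q\le s$ and $\mathbf W\le q\mathbf{uu}'$, so $\operatorname{tr}(\mathbf{QW})\le s^3$. Given $z_1$, the slice confines $z_2$ to an interval of length 2, so $\bar\psi<.69$. Therefore

$$L(\mathbf P)=2E\{\psi(1-\bar\psi)\}\ge.29s.$$

Letting $s\to0$ proves the last assertion of Theorem 1. For the half-space $\{\mathbf u'\mathbf z\le a\}$, the loss has order $s$ and the trace has order $s^2$. Thus the exponent in Theorem 2 is also best possible.

*The trace.* Take the cube $[-r,r]^p$ with probability $1/2$, and let $\mathbf P=\mathbf 0$. The loss is $1/2$, while

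$$\mathbf W=\frac{r\phi(r)}{2\Phi(r)-1}\,\mathbf I.$$

Its common root has order $p^{-1}\log p$, so $\operatorname{tr}(\mathbf W^b)\to0$ for every $b>1$. Hence neither the largest discarded root nor the sum of their squares can give a dimension-free bound. This is why (2) is left unsquared.

*The shape restriction.* Divide the $z_1$ axis into very many intervals of equal probability, assign a fixed random sign to each, and let $y$ be that sign. For any given $n$, the sample can be made arbitrarily close in distribution to one in which $y$ is an independent coin toss. Yet $L(\mathbf 0)$ is close to $1/2$. So no analogue of Corollary 2 holds for all regressions.

The constant 37 has not been optimized and is too large for routine use. We have not determined whether every log-concave slice satisfies a square-root bound with a constant depending only on its probability. Nor do we have a version of (4) for nonnormal elliptical predictors; Theorem 3 concerns exact recovery only.

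## APPENDIX: PROOFS

### A.1 A Rotation Inequality

The following is the Maurey–Pisier argument (Pisier 1986).

**Lemma A.1.** Let $\mathbf z\sim N_p(\mathbf 0,\mathbf I)$, let $g$ be Lipschitz, and let $\mathbf G$ be nonnegative definite. If $E|\mathbf v'\nabla g(\mathbf z)|\le(\mathbf v'\mathbf{Gv})^{1/2}$ for all $\mathbf v$, then

$$E|g-E(g\mid\mathbf{Pz})|\le\frac\pi2\{\operatorname{tr}(\mathbf{QG})\}^{1/2}.$$

*Proof.* Let $\boldsymbol\xi$ be an independent copy of $\mathbf z$, and put $\mathbf z_t=\mathbf{Pz}+\mathbf Q(\mathbf z\cos t+\boldsymbol\xi\sin t)$. Then $\mathbf z_t$ is standard normal, and its derivative $\dot{\mathbf z}_t$ is $N_p(\mathbf 0,\mathbf Q)$ and independent of $\mathbf z_t$. By Jensen's inequality, the left side is at most

$$E|g(\mathbf z_0)-g(\mathbf z_{\pi/2})|\le\int_0^{\pi/2}E|\dot{\mathbf z}_t'\nabla g(\mathbf z_t)|\,dt\le\frac\pi2E(\boldsymbol\xi'\mathbf{QGQ}\boldsymbol\xi)^{1/2}.$$

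A second use of Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

We reveal $\mathbf z$ gradually, as the endpoint of a Brownian motion, and remove the paths on which the conditional probability of the slice ever becomes very small. This changes $\psi$ little, and it produces a function to which Lemma A.1 applies.

The processes in Step 2 are familiar from stochastic localization and the Brownian transport map (Eldan 2013; Mikulincer and Shenfeld 2024). The additional idea is to integrate by parts along the successive records of the conditional probability, which is done in Steps 4 and 5.

*Step 1: Reductions.* By concavity of the cube root, we may take $h=1$.

We may also assume that $-\log\psi$ is smooth, with bounded derivatives of every positive order. To see this, change $\psi$ on a null set so that $V=-\log\psi$ is lower semicontinuous. The functions $\inf_{\mathbf u}\{V(\mathbf u)+j\|\mathbf x-\mathbf u\|\}$ are nonnegative, convex, and $j$-Lipschitz in $\mathbf x$, and they increase to $V$. Convolve the $j$th with a smooth probability kernel of radius $j^{-2}$. The resulting slice probabilities converge boundedly to $\psi$, so both sides of (4) converge.

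Put $T=\operatorname{tr}(\mathbf{QW})$. We will prove that, for every real $\lambda$,

$$L(\mathbf P)\le2e^{2-\lambda}+7\pi(e^\lambda T)^{1/2}.\tag{A.1}$$

Since $2e^2+7\pi<37$, the choice $e^{-\lambda}=T^{1/3}$ gives (4). If $T=0$, let $\lambda\to\infty$. Because $L(\mathbf P)\le2q$, we may assume that $q>e^{2-\lambda}$.

*Step 2: Two martingales.* Let $\mathbf B_t$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^p$, and define

$$U(t,\mathbf x)=-\log E\psi(\mathbf x+\mathbf B_{1-t}).$$

This function is nonnegative, and it is convex in $\mathbf x$ by Prékopa's theorem. Each derivative of $\psi$ is bounded in absolute value by a multiple of $\psi$. Hence the spatial derivatives of $U$ of each positive order are bounded. Also $\partial_tU+\frac12\Delta U=\frac12\|\nabla U\|^2$.

Write $U_t$, $\mathbf b_t$, and $\mathbf H_t$ for the value, gradient, and Hessian of $U$ at $(t,\mathbf B_t)$. Then $M_t=e^{-U_t}$ is a martingale, with $dM_t=-M_t\mathbf b_t'd\mathbf B_t$. The identity $E\psi(\mathbf x+\mathbf z)=E\{\psi(\mathbf z)e^{\mathbf x'\mathbf z-\|\mathbf x\|^2/2}\}$ gives

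$$M_0=q,\qquad\mathbf b_0=-\boldsymbol\mu,\qquad\mathbf H_0=\mathbf I-\boldsymbol\Omega.$$

Differentiating the equation for $U$ and applying Itô's formula, we find that

$$d\mathbf b_t=\mathbf H_t(d\mathbf B_t+\mathbf b_tdt),\qquad d\mathbf H_t=\nabla^3U\cdot(d\mathbf B_t+\mathbf b_tdt)+\mathbf H_t^2dt.$$

Fix $\mathbf v\ne\mathbf 0$, and let $\mathbf j_t$ solve $d\mathbf j_t=-\mathbf H_t\mathbf j_tdt$ with $\mathbf j_0=\mathbf v$. Then $\|\mathbf j_t\|\le\|\mathbf v\|$. Define

$$X_t=\mathbf v'\mathbf b_t,\quad Y_t=\mathbf j_t'\mathbf b_t,\quad R_t=\mathbf j_t'\mathbf H_t\mathbf j_t,\quad Z_t=R_t+\int_0^t\|\mathbf H_s\mathbf j_s\|^2ds.$$

It follows that

$$dY_t=(\mathbf H_t\mathbf j_t)'d\mathbf B_t,\qquad dZ_t=\nabla^3U[\mathbf j_t,\mathbf j_t,d\mathbf B_t+\mathbf b_tdt].$$

Thus $Y_t$ and $M_tZ_t$ are bounded martingales. Moreover, $0\le R_t\le Z_t\le C_\psi\|\mathbf v\|^2$ for a constant $C_\psi$.

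From now on we use the grid $t_i=i/N$, $i=0,\ldots,N$, and a subscript $i$ means evaluation at $t_i$. Let

$$S_i=\max_{l\le i}U_l,\qquad\nu(s)=\min\{i:U_i\ge s\}\wedge N,\qquad\nu=\nu(\lambda).$$

Put $O_N=\max_i|U_i-U_{i-1}|$, which tends to zero almost surely. Since $U_0<\lambda$, every stopping index $\iota\le\nu$ has $U_\iota\le\lambda+O_N$. Therefore $1\le e^\lambda M_\iota+1-e^{-O_N}$, and optional stopping gives

$$EZ_\iota\le e^\lambda q\,\mathbf v'(\mathbf I-\boldsymbol\Omega)\mathbf v+a_N\|\mathbf v\|^2.$$

Here the numbers $a_N>0$ tend to zero and do not depend on $\iota$ or $\mathbf v$. By the Itô isometry, $E(Y_\iota^2+R_\iota)=(\mathbf v'\boldsymbol\mu)^2+EZ_\iota$. As $e^\lambda q\ge1$, we obtain

$$E(Y_\iota^2+R_\iota)\le\delta^2,\qquad\text{where}\quad\delta^2=e^\lambda\mathbf v'\mathbf{Wv}+a_N\|\mathbf v\|^2.\tag{A.2}$$

Doob's inequality then yields

$$E\max_{i\le\nu}|Y_i|\le2\delta,\qquad E\max_{i\le\nu}|Y_i-Y_0|\le2\delta.\tag{A.3}$$

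*Step 3: An approximation to $\psi$.* Let $w(s)=(1-|s-\lambda+1|)_+$ and $\kappa(s)=\int_s^\infty w$. Thus $\kappa$ decreases from 1 to 0 on $[\lambda-2,\lambda]$. Write $w_i=w(S_i)$, and note that

$$w_0=0,\qquad0\le w_i\le1,\qquad\sum_i|w_i-w_{i-1}|\le2.$$

Let $r(i)$ be the first index at which the maximum $S_i$ is attained, and call $i$ a record if $r(i)=i$. For a sequence $C_i$, write $\hat C_i=C_{r(i)}$.

Define $g(\mathbf z)=E\{M_N\kappa(S_N)\mid\mathbf B_{t_N}=\mathbf z\}$. Then $0\le g\le\psi$. Stopping $M_i$ when it first falls below $e^{2-\lambda}$ shows that

$$E(\psi-g)\le E\{M_N1(S_N>\lambda-2)\}\le e^{2-\lambda}.\tag{A.4}$$

Given its endpoint $\mathbf z$, the path is $t\mathbf z$ plus an independent Brownian bridge. So $g$ is Lipschitz, and differentiation in this representation gives

$$E|\mathbf v'\nabla g(\mathbf z)|\le E\Xi,\qquad\Xi=\kappa(S_N)M_N|X_N|+M_Nw_N|\hat X_N|.\tag{A.5}$$

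We will show that $E\Xi\le14\delta$.

*Step 4: Integration by parts.* For a bounded Lipschitz function $F$ of $\mathbf B_{t_1},\ldots,\mathbf B_{t_i}$, put

$$DF=\sum_{l\le i}(\mathbf v-\mathbf j_l)'\nabla_lF.$$

The process $\mathbf v-\mathbf j_t=\int_0^t\mathbf H_s\mathbf j_sds$ has a bounded adapted derivative. Integration by parts on Wiener space (Nualart 2006, Sec. 1.3) therefore gives

$$E(DF)=E\Bigl\{F\int_0^{t_i}(\mathbf H_s\mathbf j_s)'d\mathbf B_s\Bigr\}=E\{F(Y_i-Y_0)\}.\tag{A.6}$$

We have $DU_i=X_i-Y_i$ and, almost surely, $DS_i=\hat X_i-\hat Y_i$. Since $\mathbf H_i$ is nonnegative definite,

$$DX_i=\mathbf v'\mathbf H_i(\mathbf v-\mathbf j_i)=(\mathbf v-\tfrac12\mathbf j_i)'\mathbf H_i(\mathbf v-\tfrac12\mathbf j_i)-\tfrac14R_i\ge-\tfrac14R_i.\tag{A.7}$$

Let $\chi(x)=(x^2+\delta^2)^{1/2}$, and let $\sigma$ be its derivative. Then

$$|\sigma|\le1,\qquad0\le\sigma'\le1/\delta,\qquad0\le\chi(x)-x\sigma(x)\le\delta.$$

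Write $\sigma_i=\sigma(\hat X_i)$, and introduce the nonnegative weights

$$d_i=\kappa(S_{i-1})-\kappa(S_i)\quad(1\le i\le N),\qquad d_*=\kappa(S_N)(1-M_N).$$

Their sum is at most 1. The weight $d_i$ vanishes unless $i$ is a record with $i\le\nu$, and $d_*$ vanishes unless $\nu=N$. For a sequence $C$, define

$$\Lambda(C)=\sum_{i=1}^N\sigma_i(w_i\hat C_i-w_{i-1}\hat C_{i-1})+\sigma(X_N)\{\kappa(S_N)M_NC_N-(1-M_N)w_N\hat C_N\}.$$

The chain rule shows that

$$\sum_i\sigma(X_i)Dd_i+\sigma(X_N)Dd_*=\Lambda(X)-\Lambda(Y).$$

Apply (A.6) to each $\sigma(X_i)d_i$ and to $\sigma(X_N)d_*$, and add the results. By (A.7),

$$E\{\Lambda(X)-\Lambda(Y)\}\le E\max_{i\le\nu}|Y_i-Y_0|+\frac1{4\delta}E\Bigl(\sum_id_iR_i+d_*R_N\Bigr).$$

Now $\nu(s)=i$ for $S_{i-1}<s\le S_i$, and $\nu(s)=N$ for $s>S_N$. The quantity in the last parentheses is therefore at most $\int w(s)R_{\nu(s)}ds$. Using (A.2) and (A.3), we conclude that

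$$E\{\Lambda(X)-\Lambda(Y)\}\le\tfrac94\delta.\tag{A.8}$$

*Step 5: The two sums.* Put $\Gamma=\sum_iw_{i-1}(\sigma_i-\sigma_{i-1})^2$. Since $\chi$ is convex and its derivative is $1/\delta$-Lipschitz,

$$\chi(u)\ge\chi(x)+\sigma(x)(u-x)+\tfrac\delta2\{\sigma(u)-\sigma(x)\}^2.$$

Take $x=\hat X_i$ and $u=\hat X_{i-1}$. The $i$th summand of $\Lambda(X)$ is then at least

$$w_i\chi(\hat X_i)-w_{i-1}\chi(\hat X_{i-1})-\delta|w_i-w_{i-1}|+\tfrac\delta2w_{i-1}(\sigma_i-\sigma_{i-1})^2.$$

The final term of $\Lambda(X)$ is at least $\kappa(S_N)M_N|X_N|-\delta-(1-M_N)w_N|\hat X_N|$. Adding these bounds, we get

$$\Lambda(X)\ge\Xi-3\delta+\tfrac\delta2\Gamma.\tag{A.9}$$

The sum in $\Lambda(Y)$ can be written as

$$\sum_i\sigma_i(w_i-w_{i-1})\hat Y_i+\sum_iw_{i-1}\sigma_{i-1}(\hat Y_i-\hat Y_{i-1})+\sum_iw_{i-1}(\sigma_i-\sigma_{i-1})(\hat Y_i-\hat Y_{i-1}).$$

Only indices $i\le\nu$ contribute. We bound the three parts in turn.

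The first part has expectation at most $4\delta$, by (A.3).

For the second, consider the martingale $\sum_{i\le l}w_{i-1}\sigma_{i-1}(Y_i-Y_{i-1})$. Its coefficients are constant between records, so the second part is its value at $l=r(N)$. Its second moment is at most $\delta^2$. By Doob's inequality, the second part has expectation at most $2\delta$.

The third part is at most

$$\frac\delta2\Gamma+\frac1{2\delta}\sum_{i\le\nu}(\hat Y_i-\hat Y_{i-1})^2.$$

The successive record indices, truncated at $\nu$, are stopping indices, so the increments of $Y$ between them are orthogonal. These increments include every nonzero difference in the last sum. That sum therefore has expectation at most $E(Y_\nu-Y_0)^2\le\delta^2$.

The final term of $\Lambda(Y)$ vanishes unless $\nu=N$. It is at most $\max_{i\le\nu}|Y_i|$, because $\kappa(S_N)M_N+(1-M_N)w_N\le1$. Altogether,

$$E\Lambda(Y)\le\tfrac{17}2\delta+\tfrac\delta2E\Gamma.\tag{A.10}$$

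When (A.8), (A.9), and (A.10) are combined, the terms in $\Gamma$ cancel, leaving

$$E\Xi\le(3+\tfrac94+\tfrac{17}2)\delta<14\delta.$$

The function $g$ does not depend on $\mathbf v$. So (A.5) permits the use of Lemma A.1 with $\mathbf G=196(e^\lambda\mathbf W+a_N\mathbf I)$. Together with (A.4), this gives

$$L(\mathbf P)\le2E(\psi-g)+E|g-E(g\mid\mathbf{Pz})|\le2e^{2-\lambda}+7\pi(e^\lambda T+pa_N)^{1/2}.$$

Letting $N\to\infty$ proves (A.1). The optimality of the exponent was shown in Section 4. ∎

### A.3 Proof of Theorem 2

Fix $\mathbf v$, and regard it as a direction in the space of $(\mathbf z,\varepsilon)$. The sets

$$K_+=K+[0,\infty)\mathbf v,\qquad K_-=K-[0,\infty)\mathbf v,\qquad K_0=K+\mathbb R\mathbf v$$

are convex. Every line meets $K$ in an interval, so $1_K=1_{K_+}+1_{K_-}-1_{K_0}$.

Let $G_\pm(s)$ be the probability of $K_\pm-s\mathbf v$. Ehrhard's (1983) inequality implies that $\Phi^{-1}\{G_\pm(s)\}$ is concave in $s$. If $G_\pm(0)=\Phi(a_\pm)$, then $a_\pm\ge a$, and differentiating twice gives

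$$-G_\pm''(0)\ge\frac{a_\pm}{\phi(a_\pm)}G_\pm'(0)^2\ge\frac a{\phi(a)}G_\pm'(0)^2.$$

If $G_\pm(0)=1$, both derivatives vanish, so the outer inequality still holds. Translation along $\mathbf v$ leaves $K_0$ unchanged, and hence

$$-G_+''(0)-G_-''(0)=q\,\mathbf v'(\mathbf I-\boldsymbol\Omega-\boldsymbol\mu\boldsymbol\mu')\mathbf v\le\mathbf v'\mathbf{Wv}.$$

It follows that

$$|G_+'(0)|+|G_-'(0)|\le\{2\phi(a)a^{-1}\mathbf v'\mathbf{Wv}\}^{1/2}.$$

For $0<t<1$, let $g(\mathbf z)=E\psi\{t\mathbf z+(1-t^2)^{1/2}\boldsymbol\xi\}$, where the expectation is over a standard normal $\boldsymbol\xi$. Define $g_+$, $g_-$, and $g_0$ in the same way from the three sets. Along $\mathbf v$, these are respectively nondecreasing, nonincreasing, and constant. Thus

$$E|\mathbf v'\nabla g|\le E(\mathbf v'\nabla g_+)-E(\mathbf v'\nabla g_-)=t\{|G_+'(0)|+|G_-'(0)|\}.$$

Apply Lemma A.1 and let $t\to1$, so that $g\to\psi$ in mean. ∎

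### A.4 Proof of Corollary 2

Throughout this section $C$ denotes an absolute constant. For one slice,

$$\hat{\mathbf W}=\frac1n\sum_{j=1}^n1_{A}(y_j)(\mathbf I-\mathbf z_j\mathbf z_j')+2\hat q\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}'.$$

Let $\mathbf E_1$ be the first term minus its expectation. Then $E(\operatorname{tr}\mathbf E_1)^2\le2p/n$. The vectors $1_A(y_j)\mathbf z_j$ are sub-Gaussian with an absolute constant. The standard bound for their sample second-moment matrix (Vershynin 2012, Remark 5.40) gives $E\|\mathbf E_1\|\le C(p/n)^{1/2}$ in operator norm.

By Jensen's inequality,

$$e^{\|\boldsymbol\mu\|^2}\le E(e^{\boldsymbol\mu'\mathbf z}\mid A)\le q^{-1}e^{\|\boldsymbol\mu\|^2/2},$$

so $\|\boldsymbol\mu\|^2\le2\log(1/q)$. Since $\boldsymbol\Omega\le\mathbf I$, conditioning on the slice count gives $E(\hat q\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2)\le p/n$. The expected trace norm of $\hat q\hat{\boldsymbol\mu}\hat{\boldsymbol\mu}'-q\boldsymbol\mu\boldsymbol\mu'$ is therefore at most

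$$\|\boldsymbol\mu\|^2(q/n)^{1/2}+2\|\boldsymbol\mu\|(qp/n)^{1/2}+p/n\le C(p/n)^{1/2}.$$

We also have $|\operatorname{tr}(\mathbf{QE}_1)|\le|\operatorname{tr}\mathbf E_1|+\operatorname{rank}(\mathbf P)\|\mathbf E_1\|$. Averaging over the slices and using Markov's inequality, we find that, with probability at least $1-\alpha$,

$$|\operatorname{tr}\{\mathbf Q(\hat{\mathbf W}-\mathbf W)\}|\le\{1+\operatorname{rank}(\mathbf P)\}e\quad\text{for all }\mathbf P.$$

The first assertion follows from Theorem 1. For the second, let $\mathbf P$ project onto the EDR space. Then $\mathbf{QW}=\mathbf 0$, so

$$\sum_{j>k}\hat\lambda_j\le\operatorname{tr}(\mathbf Q\hat{\mathbf W})\le(k+1)e.\qquad∎$$

### A.5 Proof of Theorem 3

**Lemma A.2.** Let $s$ have density proportional to $\omega(s)(1-s^2)^{-1/2}$ on $(-1,1)$, where $\omega$ is log-concave. Then $\operatorname{var}(s)\le E(1-s^2)$, with equality only if $\omega$ is constant on $(-1,1)$.

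*Proof.* The assertion is that $E(2s^2-1)\le(Es)^2$. Choose $\omega_0(s)=Ce^{bs}$ to give the same total mass and mean as $\omega$.

Suppose first that $\omega$ and $\omega_0$ are not equal almost everywhere. By log-concavity, $\{\omega>\omega_0\}$ is an interval, say with endpoints $s_1$ and $s_2$. Integrating the inequality $(s-s_1)(s-s_2)(\omega-\omega_0)\le0$ shows that $Es^2$ is strictly smaller under $\omega$ than under $\omega_0$.

Under $\omega_0$, the substitution $s=\cos\vartheta$ reduces the assertion to $I_0(b)I_2(b)\le I_1(b)^2$, where $I_j$ is the modified Bessel function. The product formula for these functions (Watson 1944, Sec. 5.41) gives

$$I_1(b)^2-I_0(b)I_2(b)=\sum_{j\ge0}\frac{(2j+2)!\,(b/2)^{2j+2}}{j!\,(j+2)!}\left[\frac1{\{(j+1)!\}^2}-\frac1{j!\,(j+2)!}\right].$$

This is positive unless $b=0$. ∎

Rescale so that $\rho=1$, and choose coordinates $\mathbf z=(\mathbf u',z_p)'$ in which $\psi$ does not depend on $z_p$. Given the radius and the slice, $\mathbf u$ has a density $\zeta$ on the open unit ball that is proportional to $\psi(\mathbf u)(1-\|\mathbf u\|^2)^{-1/2}$. The coordinate $z_p$ is uncorrelated with $\mathbf u$, and $\tau(1)=E_\zeta(1-\|\mathbf u\|^2)$. It suffices to consider a unit vector $\mathbf v\in\mathbb R^{p-1}$. Put $c=E_\zeta(\mathbf v'\mathbf u)$.

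We use the following case of Klartag's (2017, Theorem 1.2) needle decomposition. Given an integrable function with integral zero on a Euclidean ball, Lebesgue measure disintegrates over a partition of the ball into segments and points. Almost every segment carries a log-concave density, and the function has integral zero on almost every element of the partition. In one dimension, the whole interval is such a partition.

Apply this to $(\mathbf v'\mathbf u-c)\zeta(\mathbf u)$. The function vanishes at the single points, so they have total $\zeta$ probability zero. Thus $\zeta$ is a mixture of distributions on segments, under each of which $\mathbf v'\mathbf u$ has mean $c$.

Write the chord containing such a segment as $\{\mathbf u_0+rs\mathbf e:|s|<1\}$, where $\mathbf e$ is a unit vector orthogonal to $\mathbf u_0$ and $r^2=1-\|\mathbf u_0\|^2$. On this chord $1-\|\mathbf u\|^2=r^2(1-s^2)$, so the distribution of $s$ has the form in Lemma A.2. Under that distribution,

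$$E(\mathbf v'\mathbf u-c)^2=(\mathbf v'\mathbf e)^2r^2\operatorname{var}(s)\le E(1-\|\mathbf u\|^2).$$

Averaging over the segments proves (a).

Suppose that $\mathbf v'\boldsymbol\Omega(1)\mathbf v=\tau(1)$. Then almost every component of the mixture is the arcsine distribution on a full chord parallel to $\mathbf v$. By Fubini's theorem, $\psi$ is constant on almost every chord parallel to $\mathbf v$. Conversely, this constancy implies equality, by symmetry between $\mathbf v'\mathbf z$ and $z_p$.

Let $\mathcal N(\rho)$ be the subspace of directions in which the distributional derivative of $\psi$ vanishes on $\{\|\mathbf z\|<\rho\}$. We have shown that the integrand defining $\mathbf W^*$ is nonnegative definite with null space $\mathcal N(\rho)$. This also holds when $q(\rho)=0$, because $\psi$ then vanishes almost everywhere on the ball.

The subspaces $\mathcal N(\rho)$ decrease as $\rho$ increases, so the null space of $\mathbf W^*$ is $\mathcal N(\rho_*)$. On a ball, a function depends only on the projection onto a subspace exactly when its derivatives vanish in the orthogonal directions. This proves (b). ∎
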